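# Under ETH, the Discrete Basis Problem Needs Doubly Exponential Time Even with Superpolynomially Many Basis Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—An $n\times n$ binary matrix of full real rank can be the Boolean product of factors with only $k=O(\log n)$ basis vectors. Under the Exponential Time Hypothesis (ETH), finding a decomposition with exactly $k$ vectors takes time doubly exponential in $k$. We ask whether a larger basis is easier to find. Assuming ETH, we show that for every $\delta\in(0,1)$ there is an $\eta>0$ such that no algorithm running in time $2^{2^{k^{1-\delta}}}\mathrm{poly}(n)$ can decompose every matrix of Boolean rank $k$ using $k^{\eta\log k/(\log\log k)^2}$ basis vectors. This holds even if the algorithm may get $n^{2-\varepsilon}$ entries wrong, for any fixed $\varepsilon>0$. For any constant factor, approximating the Boolean rank is NP-hard already when $k=O(\log n)$, and takes time $2^{2^{\Omega(k)}}$ under ETH. We also give a randomized polynomial-time algorithm that finds an exact decomposition with $O(1.62^k)$ vectors.

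**Index Terms**—Boolean matrix decomposition, Boolean rank, biclique cover, hardness of approximation, parameterized complexity.

## 1 Introduction

A Boolean decomposition describes each row of a binary matrix $\mathbf C$ as a union of some of $k$ basis vectors. Miettinen et al. [1] introduced the Discrete Basis Problem (DBP), which asks for the most accurate such description. One attraction of the model is that the least $k$ giving zero error, the Boolean rank, can be exponentially smaller than the real rank.

Their example is the complement of the $n\times n$ identity matrix, which has real rank $n$ and Boolean rank $O(\log n)$. They also observe that their algorithm needs $n$ vectors to represent it exactly. Thus the model permits a very concise description, but the algorithm does not find it. Is this a weakness of one algorithm, or of all efficient algorithms?

If exactly $k$ vectors must be returned, the answer is known. Exhaustive search takes time $2^{O(k2^k)}$ plus a polynomial, and doubly exponential time is necessary under ETH [7]. However, a user who hopes for $k$ patterns may be content with $10k$, or even $k^{10}$. For logarithmic $k$, either is far fewer than $n$. The exact lower bound does not exclude a polynomial-time algorithm for this task when $k=O(\log n)$. Neither do the known inapproximability results, which concern much larger ranks.

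We show that the relaxed task is essentially as hard as the exact one. For any constant $\alpha$, finding $\alpha k$ vectors takes time $2^{2^{\Omega(k)}}$ under ETH. Finding $\mathrm{poly}(k)$ vectors, or even $k^{(\log k)^{0.99}}$ vectors, takes time $2^{2^{k^{1-o(1)}}}$. These bounds apply to every DBP algorithm whose error is within a finite factor of the optimum.

Our hard matrices are intersection matrices of affine subspaces over $\mathbb F_2$. The subspaces through one point give an all-ones submatrix, and hence a basis vector. The main observation is that, for a satisfiable formula, a slightly perturbed solution has a good chance of landing in *every* nonempty intersection of two subspaces. A small number of such points therefore explains the whole matrix.

Section 2 defines the problems, and Section 3 discusses earlier work. Section 4 constructs the subspaces, and Section 5 derives the lower bounds. Section 6 gives the algorithm, and Section 7 concludes.

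## 2 Problem Definitions

For binary matrices $\mathbf S$ and $\mathbf B$, let $\mathbf S\circ\mathbf B$ denote their Boolean product. The rows of $\mathbf B$ are the *basis vectors*. The *error* $|\mathbf C-\mathbf S\circ\mathbf B|$ is the number of entries in which the product differs from $\mathbf C$. Logarithms are to base 2 unless written $\ln$.

**Problem 1 (DBP [1]).** *Given $\mathbf C\in\{0,1\}^{n\times m}$ and $k$, minimize the error over all $\mathbf S\in\{0,1\}^{n\times k}$ and $\mathbf B\in\{0,1\}^{k\times m}$.*

The *Boolean rank* $r_B(\mathbf C)$ is the least $k$ for which the minimum is zero. Equivalently, it is the least number of all-ones submatrices, called *rectangles*, that cover the 1s of $\mathbf C$.

Our lower bounds hold for the following easier problem. Fix a function $\alpha\ge1$ and a constant $\varepsilon\in(0,1)$.

**Problem 2 (the $(\alpha,\varepsilon)$-Relaxed DBP).** *Given $\mathbf C\in\{0,1\}^{n\times m}$ and $k$, with the promise that $r_B(\mathbf C)\le k$, find a decomposition with at most $\alpha(k)\,k$ basis vectors and error at most $(nm)^{1-\varepsilon}$.*

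Any algorithm that uses $\alpha(k)k$ vectors and comes within a finite factor of the best error for $k$ vectors solves Problem 2.

ETH [20] states that 3-SAT on $v$ variables cannot be solved in time $2^{sv}$, for some constant $s>0$. Throughout, $N\ge2$ is the number of distinct clauses of a formula. Since $N=O(v^3)$, ETH excludes running time $2^{O(N^{1/4})}$. This is the only consequence of ETH that we use.

## 3 Related Work

Computing the Boolean rank is the biclique cover problem, which is NP-hard [2]; see [10] for a recent survey. Simon [3] related its approximability to graph coloring. Gruber and Holzer [4] proved hardness within $n^{1/3-\varepsilon}$. Chalermsook et al. [5] improved this to $n^{1-\varepsilon}$, and somewhat further under a stronger assumption. The ranks of their instances are far above $\mathrm{polylog}(n)$, and their results do not exclude a good approximation in time $2^{\mathrm{poly}(k)}$.

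Cygan et al. [6] proved a doubly exponential lower bound for exact edge clique cover. Chandran et al. [7] proved one for exact biclique cover. These are the closest results to ours. For fixed $k$, the error in DBP can be approximated arbitrarily well, with doubly exponential dependence on $k$ [8], [9]. Our results show that this dependence remains necessary when many extra vectors are allowed.

Our reduction builds on the theory of probabilistically checkable proofs. Graphs of consistent local views come from Feige et al. [11]. Feige and Kilian [12] used random proofs to cover all views, and so obtained hardness of coloring. Khot [13] combined this idea with Håstad's linear systems [16], Hadamard codes, and the test of Samorodnitsky and Trevisan [14] (see also [15]). He also proved a gap of $k$ versus $k^{\Omega(\log k)}$ for coloring. Lemmas 1 and 3 below adapt this line of work, and we prove them in the forms we need.

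A coloring covers only the diagonal of the corresponding matrix. The usual reductions spend additional rectangles on the other 1s, which makes the rank large. Our new step is Lemma 2, which shows that random proofs can cover all consistent *pairs* of views. No additional structure then has to be paid for.

The random rectangles in Section 6 follow an idea of Alon [21].

## 4 Linear Systems and Their Cells

We use three published results.

* **Label Cover [17], [18].** For every integer $R\ge2$, a 3-CNF formula can be converted in time $N^{O(\log R)}$ into a bipartite multigraph with label sets $\Sigma,\Gamma$ of size $R^{O(1)}$ and a map $\pi:\Sigma\to\Gamma$ on each edge. An edge $(w,v)$ is satisfied by labels $a_w,a_v$ if $\pi(a_w)=a_v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $1/(2R)$ fraction.
* **Parallel repetition [18].** If a two-prover game has value at most $1-\gamma$ and at most $s$ possible answers, then its $u$-fold repetition has value at most $2^{-c'u}$, where $c'>0$ depends only on $\gamma$ and $s$.
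* **Expanders** (as used in [19]). There is a constant $D$ such that, for every $t$, one can construct in polynomial time a loopless multigraph on $t$ vertices with degrees at most $D-1$, in which every set of $j\le t/2$ vertices has at least $j$ outgoing edges.

### 4.1 A Linear System with Many Near-Solutions

The *star* of a variable in a linear system is the set of equations that contain it.

**Lemma 1.** *Given a 3-CNF formula and an integer $R\ge 2$, one can construct in time $N^{O(\log R)}2^{R^{O(1)}}$ a linear system $\mathcal L$ over $\mathbb F_2$ with the following properties.*

1. *Each equation has two or three distinct variables. Each star has at most $D$ equations and is solvable.*
2. *If the formula is satisfiable, there are assignments $z^1,\dots,z^R$ such that each equation is violated by at most one of them.*
3. *If the formula is unsatisfiable, every assignment violates at least a $1/(8D)$ fraction of the equations.*

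**Proof.** Start from the Label Cover instance. Introduce variables $X_v(g)$ for $g\in\mathbb F_2^{\Gamma}$ and $Y_w(h)$ for $h\in\mathbb F_2^{\Sigma\times[R]}$. For every edge $(w,v)$ and all choices of $g$, $h$, $\kappa\in\mathbb F_2$, $\beta\in\mathbb F_2^\Sigma$, and $\rho\in[R]^\Sigma$, include the equation

$$X_v(g)+Y_w(h)+Y_w(h')=\kappa, \tag{1}$$

where

$$h'(a,r)=h(a,r)+g(\pi(a))+\kappa+\beta(a)\,\mathbf 1(\rho(a)=r).$$

Given a labeling that satisfies all edges, define $z^r$ by $X_v(g)=g(a_v)$ and $Y_w(h)=h(a_w,r)$. This assignment can violate (1) only if $r=\rho(a_w)$.

Conversely, suppose an assignment satisfies at least $3/4$ of the equations (1). Let $\hat X_v$ and $\hat Y_w$ be the Fourier coefficients of $(-1)^{X_v}$ and $(-1)^{Y_w}$. For $T\subseteq\Sigma\times[R]$, put $T_a=\{r:(a,r)\in T\}$. Let $T'\subseteq\Gamma$ consist of the labels that equal $\pi(a)$ for an odd number of pairs $(a,r)\in T$.

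Expand the bias of (1) in characters. Averaging over $h$ forces the two characters of $Y_w$ to be the same set $T$. Averaging over $g$ forces the character of $X_v$ to be $T'$, and averaging over $\kappa$ forces $|T|$ to be odd. Hence

$$\frac12\le\mathbb E_{(w,v)}\sum_{|T|\text{ odd}}\hat X_v(T')\,\hat Y_w(T)^2\prod_{a\in\Sigma}\Big(1-\frac{|T_a|}{R}\Big).$$

The square of the product is at most $e^{-2|T|/R}\le R/(2|T|)$. By Cauchy–Schwarz and Parseval,

$$\mathbb E_{(w,v)}\sum_{|T|\text{ odd}}\frac{\hat X_v(T')^2\,\hat Y_w(T)^2}{|T|}\ge\frac1{2R}. \tag{2}$$

Let each vertex draw a set according to its squared Fourier coefficients, and take its label from a uniformly random element of that set. If the set is empty, the label is arbitrary. When $|T|$ is odd, $T'$ is nonempty and each of its elements has a preimage in $T$. Thus the expected fraction of satisfied edges is at least the left side of (2), and the formula is satisfiable.

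It remains to bound the stars. Suppose there are $M$ equations (1). Replace every occurrence of a variable by a separate copy, and join the copies of each variable by equality equations along an expander. The resulting system $\mathcal L$ has at most $2DM$ equations.

Each star consists of one equation of type (1) and at most $D-1$ equalities. Setting all its variables to $\kappa$ solves it, so property 1 holds. Property 2 is inherited by giving all copies of a variable the same value.

For property 3, take any assignment to the copies, and give each original variable its majority value. This violates at least $M/4$ original equations. Each of them is either violated in $\mathcal L$ or contains a minority copy. By expansion, the number of minority copies is at most the number of violated equalities. So at least $M/4$ equations of $\mathcal L$ are violated. □

Consider the following game on $\mathcal L$. Choose a uniformly random equation and a uniformly random variable in it. The first prover receives the equation and returns a solution of it. The second receives the variable and returns a bit. They win if they agree on that variable. For an unsatisfiable formula, the value is at most $1-1/(24D)$.

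Fix an integer $f\ge2$. By parallel repetition we can choose $u=O(f^2)$, independently of $R$, so that the $u$-fold game has value at most $2^{-f^2}$ for unsatisfiable formulas. From now on, $\mathcal L$ is the system of Lemma 1 with

$$R=12Du.$$

### 4.2 Cells

Take $u$ copies of $\mathcal L$ on disjoint sets of variables, called *blocks*. Let $Z$ be the space of assignments to all their variables. A *cell* is specified by

* a tuple $U=(x_1,\dots,x_u)$, where $x_i$ is a variable of block $i$, and
* $2f$ *extra* linear equations, involving only variables that occur in the stars of $x_1,\dots,x_u$.

We require that the stars and the extra equations have a common solution. Cells with different specifications are regarded as different, but we also write $P\subseteq Z$ for the solution set of a cell $P$.

A star involves at most $3D$ variables. If $\mathcal L$ has $v_0$ variables, the number $n_0$ of cells therefore satisfies

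$$n_0\le v_0^{\,u}\,2^{2f(3Du+1)}\le N^{f^{O(1)}}. \tag{3}$$

The first property of cells is that, for a satisfiable formula, no nonempty intersection of two cells is too unlikely.

**Lemma 2.** *If the formula is satisfiable, there is a random point $z\in Z$ such that, for all cells $P,P'$ with $P\cap P'\ne\emptyset$, including $P=P'$,*

$$\Pr[z\in P\cap P']\ge\theta:=\tfrac14R^{-24Df}.$$

**Proof.** Choose $r\in[R]$ uniformly, and let $z^\circ$ equal $z^r$ on every block. Obtain $z$ from $z^\circ$ by flipping each variable independently with probability $1/R$.

Fix intersecting cells $P,P'$. Together they have at most $2Du$ star equations, and each equation excludes at most one value of $r$. So with probability at least $1/2$, the point $z^\circ$ satisfies all these equations. Condition on such a value of $r$.

Let $V_i$ be the set of variables in the two stars in block $i$, so that $|V_i|\le6D$. Pick $z^*\in P\cap P'$. Let $d_i$ agree with $z^*-z^\circ$ on $V_i$ and be zero elsewhere. Both $z^*$ and $z^\circ$ satisfy the star equations, and each star lies within one block. Hence adding any subset of the $d_i$ to $z^\circ$ preserves all the star equations of $P$ and $P'$.

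Let $\Lambda:Z\to\mathbb F_2^{4f}$ be the linear map given by the left sides of the extra equations of both cells. It depends only on the variables in $\bigcup_iV_i$, so

$$\Lambda(z^*-z^\circ)=\sum_{i=1}^u\Lambda(d_i).$$

The vectors $\Lambda(d_i)$ span a space of dimension at most $4f$. Choosing a basis among them, we find a set $I$ with $|I|\le4f$ such that $d=\sum_{i\in I}d_i$ satisfies $\Lambda(d)=\Lambda(z^*-z^\circ)$. Thus $z^\circ+d\in P\cap P'$, and $d$ has at most $24Df$ nonzero coordinates.

Membership in $P\cap P'$ depends only on the at most $6Du$ variables in $\bigcup_iV_i$. The random flips agree with $d$ on these variables with probability at least

$$R^{-24Df}(1-1/R)^{6Du}\ge\tfrac12R^{-24Df}.\qquad\square$$

For an unsatisfiable formula, every pairwise intersecting family of cells is small.

**Lemma 3.** *There is a probability distribution $\mu$ on cells such that, if the formula is unsatisfiable, every family $\mathcal I$ of pairwise intersecting cells satisfies $\mu(\mathcal I)\le2^{1-f(f-1)}$.*

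**Proof.** In the repeated game, the provers receive a tuple $W$ of equations and a tuple $U$ of variables, one from each block. Draw a cell as follows.

1. Draw $U$ as in the game. Given $U$, draw $W_1,\dots,W_f$ independently from the conditional distribution of $W$. All their equations belong to the stars of $U$.
2. Draw independent uniform linear forms $a_1,\dots,a_f$ in the variables of $U$. For each $j$, draw an independent uniform linear form $b_j$ in the variables of $W_j$.
3. Fix a solution of the stars of $U$, which exists by Lemma 1. The extra equations state that the $a_i$ and $b_j$ take the same values as they do on this solution.

We first turn $\mathcal I$ into a strategy for the game. Let $b$ be a linear form in the variables of a tuple $W$. Suppose that, on some cell of $\mathcal I$, all equations of $W$ hold and $b$ has a constant value $\kappa$. Then put $F_W(b)=(-1)^\kappa$. If there is no such cell, put $F_W(b)=0$. This is well defined, because any two cells of $\mathcal I$ share a point.

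Write

$$F_W(b)=\sum_y\hat F_W(y)(-1)^{b(y)},$$

where $y$ ranges over assignments to the variables of $W$. If $\ell=\kappa$ is an equation of $W$, then $F_W(b+\ell)=(-1)^\kappa F_W(b)$ for all $b$. Hence $\hat F_W(y)=0$ unless $y$ solves $W$. Also $\sum_y\hat F_W(y)^2\le1$.

Define a measure of total mass at most 1 on the assignments $s$ to $U$ by

$$\nu_U(s)=\mathbb E_{W\mid U}\sum_{y:\ y|_U=s}\hat F_W(y)^2 .$$

Let the first prover answer $y$ with probability $\hat F_W(y)^2$, and arbitrarily with the remaining probability. Let the second prover answer a maximizer of $\nu_U$. The bound on the value of the game gives

$$\mathbb E_U\max_s\nu_U(s)\le2^{-f^2}. \tag{4}$$

We now bound $\mu(\mathcal I)$. Fix $U$ and $a=(a_1,\dots,a_f)$. For $\sigma\in\mathbb F_2^f$, put

$$\Phi_\sigma(W,b)=\Big(\mathbb E_{\tau\in\mathbb F_2^f}\,(-1)^{\sigma\cdot\tau}F_W\big(b+\textstyle\sum_i\tau_ia_i\big)\Big)^2 .$$

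Suppose the sampled cell lies in $\mathcal I$, and let $\sigma$ be the value of $a$ on it. Every form $b_j+\sum_i\tau_ia_i$ is constant on this cell, so $\Phi_\sigma(W_j,b_j)=1$ for all $j$. The indicator of this event is therefore at most $\sum_\sigma\prod_j\Phi_\sigma(W_j,b_j)$.

The expression inside the square equals $\sum_{y:\,a(y|_U)=\sigma}\hat F_W(y)(-1)^{b(y)}$. By Parseval,

$$\mathbb E_{W\mid U}\,\mathbb E_b\,\Phi_\sigma(W,b)=\nu_U\{s:a(s)=\sigma\}.$$

The pairs $(W_j,b_j)$ are independent given $U$ and $a$. Consequently

$$\begin{aligned}
\mu(\mathcal I)&\le\mathbb E_{U,a}\sum_\sigma\big(\nu_U\{s:a(s)=\sigma\}\big)^f\\
&=\mathbb E_U\sum_{s_1,\dots,s_f}\ \prod_{j=1}^f\nu_U(s_j)\cdot\Pr_a[a(s_1)=\dots=a(s_f)].
\end{aligned}$$

If $s_1,\dots,s_f$ are affinely independent, the last probability is $2^{-f(f-1)}$. Otherwise some $s_j$ with $j\ge2$ lies in the affine span of its predecessors, which has at most $2^{j-2}$ points. Such tuples have total weight at most $2^{f-1}\max_s\nu_U(s)$. By (4),

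$$\mu(\mathcal I)\le2^{-f(f-1)}+2^{f-1-f^2}\le2^{1-f(f-1)}.\qquad\square$$

## 5 Computational Complexity

We first prove a gap for the Boolean rank, and then deduce lower bounds on running time.

### 5.1 The Boolean Rank

**Theorem 1.** *There are positive integers $c$ and $f_0$ with the following property. Given a 3-CNF formula with $N$ clauses and an integer $f\ge f_0$, one can construct deterministically, in time $N^{f^c}$, an $n\times n$ binary matrix $\mathbf C$ with $n\ge N$ such that, for $k=f^{cf}\lceil\log N\rceil$,*

* *if the formula is satisfiable, then $r_B(\mathbf C)\le k$;*
* *if the formula is unsatisfiable, then $r_B(\mathbf C)>2^{f^2/2}\,k$.*

**Proof.** Let $t=\lceil\log N\rceil$. Index both the rows and the columns by pairs $(P,i)$, where $P$ is a cell and $i\in[t]$. Set

$$\mathbf C_{(P,i),(P',i')}=\begin{cases}\mathbf 1(P\cap P'\neq\emptyset)&\text{if }P\ne P',\\ \mathbf 1(i=i')&\text{if }P=P'.\end{cases}$$

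Add zero rows and columns if needed to make $n\ge N$. By (3) and Gaussian elimination, the matrix can be built in time $N^{f^{O(1)}}$.

Suppose the formula is satisfiable. Let

$$M=\big\lceil\theta^{-1}\big(2t+16\ln(2n_0)\big)\big\rceil .$$

Draw independent points $z_1,\dots,z_M$ as in Lemma 2. For each $j\le M$, also color every cell red or blue, independently and uniformly. Each $j$ gives two rectangles.

The first rectangle has the rows $(P,i)$ for which $P$ is red and contains $z_j$. It has the columns $(P',i')$ for which $P'$ is blue and contains $z_j$. All its entries are 1. For an ordered pair of distinct intersecting cells, the probability that none of these $M$ rectangles contains their $t\times t$ block is at most $e^{-\theta M/4}$.

For the second rectangle, consider the cells $P$ that contain $z_j$, and put

$$i_j(P)=\min\big\{t,\ |\{j'\le j:z_{j'}\in P\}|\big\}.$$

Use the pairs $(P,i_j(P))$ as both rows and columns. Again all entries are 1. These rectangles cover all $t$ diagonal entries of a cell as long as it contains at least $t$ of the points. By the Chernoff bound, this fails with probability at most $e^{-\theta M/8}$.

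Since $n_0^2e^{-\theta M/4}+n_0e^{-\theta M/8}<1$, some outcome covers all the 1s. We have $\theta^{-1}=f^{O(f)}$ and $\ln(2n_0)\le f^{O(1)}t$. Hence $r_B(\mathbf C)\le2M\le f^{cf}t$ for a suitable constant $c$.

Now suppose the formula is unsatisfiable. Give the diagonal entry at $(P,i)$ the weight $\mu(P)$, so that the total weight is $t$. The diagonal entries in one rectangle belong to distinct cells, and these cells intersect pairwise. By Lemma 3, a rectangle covers weight at most $2^{1-f(f-1)}$. Therefore

$$r_B(\mathbf C)\ge2^{f(f-1)-1}\,t,$$

which exceeds $2^{f^2/2}f^{cf}t$ for all sufficiently large $f$. □

### 5.2 The Discrete Basis Problem

**Theorem 2.** *Fix $\varepsilon\in(0,1)$.*

1. *For every constant $\alpha\ge1$, the $(\alpha,\varepsilon)$-Relaxed DBP is NP-hard, even for $k=O(\log n)$. Under ETH, there is a $\delta>0$, depending on $\alpha$, such that it cannot be solved in time $2^{2^{\delta k}}(nm)^{O(1)}$.*
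2. *For every $\delta\in(0,1)$ there is an $\eta>0$ such that, under ETH, the $(\alpha,\varepsilon)$-Relaxed DBP with*
$$\alpha(k)=k^{\eta\log k/(\log\log k)^2}\qquad(k\ge16)$$
*cannot be solved in time $2^{2^{k^{1-\delta}}}(nm)^{O(1)}$, even for $k\le\log^2n$.*

**Proof.** We first dispose of the permitted error. Take the $n\times n$ matrix $\mathbf C$ of Theorem 1, and repeat every row and every column $T=\lceil n^{1/\varepsilon}\rceil$ times. This does not change the Boolean rank. The permitted error for the enlarged matrix is $(nT)^{2(1-\varepsilon)}<T^2$.

Given a decomposition with such an error, keep one uniformly random copy of each row and each column. The expected error on the resulting copy of $\mathbf C$ is less than 1, so for some choice it is zero. Hence the decomposition has at least $r_B(\mathbf C)$ vectors.

It follows that, whenever $\alpha(k)\le2^{f^2/2}$, an algorithm for Problem 2 decides satisfiability. We run it on the enlarged matrix for its stated time, and accept if it returns a valid solution.

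For part 1, fix $f\ge f_0$ with $2^{f^2/2}\ge\alpha$. The reduction takes polynomial time and $k=O(\log N)$, which proves NP-hardness. With $\delta=1/(8f^{cf})$ we have $2^{\delta k}\le N^{1/4}$. An algorithm with the stated running time would therefore contradict ETH.

For part 2, put $t=\lceil\log N\rceil$ and $\lambda=\log t$, and choose

$$f=\Big\lfloor\frac{\delta\lambda}{c\log\lambda}\Big\rfloor,\qquad\eta=\frac{\delta^2}{16c^2}.$$

For large $N$ we have $f_0\le f\le\lambda$, so $t\le k\le t^{1+\delta}\le\log^2N$. Thus $\log k\le2\lambda$ and $\log\log k\ge\log\lambda$, which gives

$$\log\alpha(k)\le\frac{4\eta\lambda^2}{(\log\lambda)^2}=\frac14\Big(\frac{\delta\lambda}{c\log\lambda}\Big)^2\le\frac{f^2}2 .$$

The reduction takes time $N^{(\log\log N)^{O(1)}}$. Moreover $k^{1-\delta}\le t^{1-\delta^2}=o(\log N)$. The algorithm would thus decide satisfiability in time $2^{N^{o(1)}}$, contradicting ETH. □

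The result carries over to covering the edges of a graph by cliques.

**Corollary 1.** *Consider the task of covering the edges of a graph by $\alpha(k)k$ cliques, given that $k$ cliques suffice. Under ETH, it cannot be done in time $2^{2^{o(k)}}n^{O(1)}$ for any constant $\alpha$. For every $\delta\in(0,1)$ there is an $\eta>0$ such that it cannot be done in time $2^{2^{k^{1-\delta}}}n^{O(1)}$ for $\alpha(k)=k^{\eta\log k/(\log\log k)^2}$.*

**Proof.** Let the rows of $\mathbf C$ form one clique and the columns another. Join a row to a column when their entry is 1. The least number of cliques covering this graph lies between $r_B(\mathbf C)$ and $r_B(\mathbf C)+2$. Apply Theorem 1 with $k+2$ in place of $k$, and choose $f$ as in the proof of Theorem 2, adjusting the constants. □

## 6 An Algorithm

A matrix of Boolean rank $k$ has at most $2^k$ distinct rows, so a decomposition with $2^k$ vectors is easy to find. The base of this exponential can be lowered to the golden ratio $\varphi=(1+\sqrt5)/2<1.62$. The reason is that such a matrix cannot have too many 0s in all of its distinct rows and columns.

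**Theorem 3.** *There is a randomized polynomial-time algorithm that, given $\mathbf C$ and $k\ge r_B(\mathbf C)$, returns with probability at least $1/2$ an exact decomposition with $O(k^2\varphi^k)$ basis vectors.*

**Proof.** If $n\le\varphi^k$, use the rows themselves. Otherwise remove duplicate rows and columns, which can be restored at the end.

An exact decomposition assigns distinct subsets of $[k]$ to the rows, and likewise to the columns. An entry is 0 exactly when its two subsets are disjoint. So the indicator matrix of the 0s is a submatrix of

$$\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\otimes k},$$

whose spectral norm is $\varphi^k$. Every $p\times q$ submatrix of $\mathbf C$ therefore has at most $\varphi^k\sqrt{pq}\le\varphi^k(p+q)/2$ zeros.

Call a row or column of the current submatrix *light* if it has at most $\Delta=2\varphi^k$ zeros. By the bound above, at least half of the $p+q$ rows and columns are light.

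Form a set $J$ by including each current column independently with probability $1/(2\Delta)$. Take the rectangle whose columns are $J$ and whose rows are the light rows with no 0 in $J$. It covers any given 1 in a light row with probability at least $1/(4\Delta)$. Draw $\lceil4\Delta(2k+1)\rceil$ such rectangles, and do the same for the light columns. Then delete the light rows and columns and repeat.

There are at most $k+2$ rounds, so $O(k^2\varphi^k)$ rectangles are used. Each of the at most $4^k$ ones is missed with probability at most $e^{-(2k+1)}$. A union bound completes the proof. □

## 7 Discussion and Conclusions

Miettinen et al. [1] noted that their algorithm can fail to exploit a small Boolean rank. Under ETH, a version of this failure is unavoidable in the worst case. Even an algorithm that is allowed $2^{\mathrm{poly}(k)}$ time, any polynomial number of basis vectors, and any finite factor in the error cannot succeed on all inputs. In terms of $k$, such an algorithm needs nearly as much time as exhaustive search.

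These are worst-case bounds, and they do not cover algorithms that may get a fixed fraction of all entries wrong. They also leave a large gap: $k^{(\log k)^{1-o(1)}}$ vectors are out of reach, while $O(1.62^k)$ vectors can be found in polynomial time. The lower bound reflects the trade-off in Section 4, where $2f$ extra equations give a bound of about $2^{-f^2}$ in Lemma 3. Whether $2^{o(k)}$ vectors can be found efficiently remains open.

## References

[1] P. Miettinen, T. Mielikäinen, A. Gionis, G. Das, and H. Mannila, "The Discrete Basis Problem," *IEEE Trans. Knowledge and Data Eng.*, vol. 20, no. 10, 2008.

[2] J. Orlin, "Contentment in Graph Theory: Covering Graphs with Cliques," *Indagationes Mathematicae*, vol. 80, 1977.

[3] H.U. Simon, "On Approximate Solutions for Combinatorial Optimization Problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[4] H. Gruber and M. Holzer, "Inapproximability of Nondeterministic State and Transition Complexity Assuming P ≠ NP," *Proc. DLT*, 2007.

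[5] P. Chalermsook, S. Heydrich, E. Holm, and A. Karrenbauer, "Nearly Tight Approximability Results for Minimum Biclique Cover and Partition," *Proc. ESA*, 2014.

[6] M. Cygan, M. Pilipczuk, and M. Pilipczuk, "Known Algorithms for Edge Clique Cover Are Probably Optimal," *SIAM J. Computing*, vol. 45, 2016.

[7] L.S. Chandran, D. Issac, and A. Karrenbauer, "On the Parameterized Complexity of Biclique Cover and Partition," *Proc. IPEC*, 2016.

[8] F.V. Fomin, P.A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh, "Approximation Schemes for Low-Rank Binary Matrix Approximation Problems," *ACM Trans. Algorithms*, vol. 16, 2020.

[9] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D.P. Woodruff, "A PTAS for $\ell_p$-Low Rank Approximation," *Proc. SODA*, 2019.

[10] M. Parnas, "Mathematical and Computational Perspectives on the Boolean and Binary Rank and Their Relation to the Real Rank," arXiv:2601.13900, 2026.

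[11] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive Proofs and the Hardness of Approximating Cliques," *J. ACM*, vol. 43, 1996.

[12] U. Feige and J. Kilian, "Zero Knowledge and the Chromatic Number," *J. Computer and System Sciences*, vol. 57, 1998.

[13] S. Khot, "Improved Inapproximability Results for MaxClique, Chromatic Number and Approximate Graph Coloring," *Proc. FOCS*, 2001.

[14] A. Samorodnitsky and L. Trevisan, "A PCP Characterization of NP with Optimal Amortized Query Complexity," *Proc. STOC*, 2000.

[15] J. Håstad and A. Wigderson, "Simple Analysis of Graph Tests for Linearity and PCP," *Random Structures and Algorithms*, vol. 22, 2003.

[16] J. Håstad, "Some Optimal Inapproximability Results," *J. ACM*, vol. 48, 2001.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof Verification and the Hardness of Approximation Problems," *J. ACM*, vol. 45, 1998.

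[18] R. Raz, "A Parallel Repetition Theorem," *SIAM J. Computing*, vol. 27, 1998.

[19] C.H. Papadimitriou and M. Yannakakis, "Optimization, Approximation, and Complexity Classes," *J. Computer and System Sciences*, vol. 43, 1991.

[20] R. Impagliazzo and R. Paturi, "On the Complexity of $k$-SAT," *J. Computer and System Sciences*, vol. 62, 2001.

[21] N. Alon, "Covering Graphs by the Minimum Number of Equivalence Relations," *Combinatorica*, vol. 6, 1986.
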